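# On the Optimal Use of Single-Equation Solvers for Compactly Coupled Nonlinear Systems.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a system of $p$ coupled nonlinear equations in Hilbert space can be solved, near a regular solution, when only solvers for the single equations are available. We assume that the coupling graph is strongly connected, that the solvers have linearizations with quadratic remainder, and that the singular values of the linearized couplings decay algebraically, as they do when elliptic operators are inverted. The graph and the decay rates define an exponent $\gamma$. We construct a random linear system on which every algorithm, adaptive or randomized, almost surely has error at least $C^{-N}N^{-\gamma N}$ after $N$ solves, for all large $N$. For commensurable decay rates this exponent is attained by nonlinear GMRES applied to a suitable sweep through the equations, with a random correction if the sweep is singular. The sweep may have to solve some equations repeatedly. If the graph is undirected and all couplings have singular values $O(k^{-a})$, then $\gamma=2a/(p+\tau)$, where $\tau$ is the least number of vertices whose removal leaves a bipartite graph. The best fixed Gauß-Seidel ordering, optimally accelerated, has exponent $a\chi_c/((\chi_c-1)p)$, where $\chi_c$ is the circular chromatic number. The ratio of the two exponents has supremum 2 over undirected graphs, and can exceed $p/4$ for directed graphs. The general lower bound uses nonlocal couplings. For polynomial acceleration of a fixed sweep, with equal decay rates, sharpness is also shown for differential equations with constant coefficients on an interval.

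**Key words:** Coupled elliptic systems, superlinear convergence, GMRES, Gauß-Seidel orderings, lower bounds, min-plus algebra.

**AMS(MOS) Classification:** 65J15, 65H10, 65F10, 65Y20, 05C15.

## 1 Introduction.

This paper deals with systems of $p$ coupled equations, each of which can be solved for its own unknown when the other unknowns are frozen. If $S_i$ denotes the solver for equation $i$, the system reads

$$u_i=S_i(u),\qquad i=1,\dots,p. \tag{1.1}$$

Kerkhoven and Saad [12] treat nonlinear elliptic systems in this form. They compose the solvers into a block Gauß-Seidel mapping $T$ and apply a Jacobian-free Newton-GMRES method, called NLGMR, to $u-T(u)=0$. Since elliptic solvers are smoothing, the derivative of $T$ is compact. Their Theorem 5.1 concerns a diagonalizable Jacobian with $O(\epsilon^{-r})$ eigenvalues farther than $\epsilon$ from 1, and bounds the residual after $k$ steps of GMRES by $C^kk^{-k/(r+1)}$. Later estimates for compact operators are due to Nevanlinna [17] and Moret [15]; see also [3]. In particular, singular values of size $O(k^{-a})$ give the bound $C^kk^{-ak}$.

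These results take $T$ as given. The user, however, has $p$ separate solvers, and may call them in any order and at any arguments. We ask how much can be gained from this freedom. Let a call to $S_i$ cost $c_i$. We say that a method has *exponent* $\gamma$ if its error after work $N$ is at most $C^NN^{-\gamma N}$. Accuracy $\epsilon$ is then reached with work $(1+o(1))\gamma^{-1}\log(1/\epsilon)/\log\log(1/\epsilon)$, so a ratio of exponents is asymptotically a ratio of work.

Our assumptions are stated in §2. The solution is regular, the solvers have linearizations with quadratic remainder, the coupling graph is strongly connected, and $\partial S_i/\partial u_j$ has singular values $O(k^{-a_{ij}})$. From these data we define a number $\gamma$ by a scheduling problem on the graph. In §3 we show that NLGMR, started near the solution, attains the exponent $\gamma$ when the $a_{ij}$ are commensurable, and every smaller exponent otherwise. It must be applied to a sweep that may visit some equations several times. If the Jacobian for that sweep is singular, a random correction repairs it without further calls. In §4 we prove that no algorithm has a larger exponent on this class of systems, even if it is randomized and chooses the order of its calls adaptively.

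In §5 we solve the scheduling problem for undirected graphs with all $a_{ij}=a$. For unit costs, the optimal exponent and the best exponent available from a fixed Gauß-Seidel ordering are

$$\gamma=\frac{2a}{p+\tau},\qquad \gamma_{GS}=\frac ap\,\frac{\chi_c}{\chi_c-1}. \tag{1.2}$$

Here $\tau$ is the size of a smallest set $R$ of vertices whose removal leaves a bipartite graph, and $\chi_c$ is the circular chromatic number. An optimal sweep is easy to describe. Color the vertices outside $R$ red and black, and solve the red equations, then those of $R$, then the black ones, then those of $R$ again. Thus red-black Gauß-Seidel with NLGMR has the optimal exponent on bipartite graphs. On other undirected graphs the best ordering can be improved by a factor which is less than 2 but may be arbitrarily close to 2. On directed graphs the factor can exceed $p/4$.

Lower bounds for deterministic algorithms that multiply by a single operator go back to Nemirovsky [16]. Randomized algorithms are treated by Braverman et al. [4], Dereziński, Epperly and Meyer [8], Shamir [18], and Chen et al. [6]. The latter bounds are expressed through condition numbers, determine the work at best up to a constant factor, and involve no choice among solvers. To distinguish the two exponents in (1.2) one needs the exact constant. We use Gaussian conditioning, as in [4], together with an invariant that follows the calls to each solver separately. The effect of the ordering on the *linear* rate of relaxation is a classical subject; see Varga [19]. The formula for $\gamma_{GS}$ is a relative of the description of $\chi_c$ by orientations [10], which also governs scheduling by edge reversal [2, 20]. To our knowledge, the optimal exponent for (1.1) and its expression through $\tau$ have not been given before.

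All results are asymptotic and assume exact arithmetic. The lower bound concerns the class of systems defined by the smoothing property, and not any single physical model. Its hard instance can be taken to be elliptic, but has nonlocal couplings. For this reason we show in §6 that the exponents of accelerated sweeps are also exact for a system of ordinary differential equations with constant coefficients.

## 2 Sweeps and Their Gain.

Let $H$ be a real, separable, infinite dimensional Hilbert space, and let $V=\{1,\dots,p\}$ with $p\ge2$. The unknown $u$ lies in $H^p$. We are given a strongly connected directed graph on $V$ without loops, and $S_i$ depends only on those $u_j$ for which $j\to i$ is an edge. Each edge has an *order* $a_{ij}>0$, and $\bar a$ is the largest order. The costs are normalized so that $c_i\ge1$.

We write $s_k(B)$ for the distance in norm from an operator $B$ to the operators of rank less than $k$. For compact $B$ these are the singular values. We make the following assumptions at a solution $u^*$.

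- **(A1)** Near $u^*$ we have $S_i(u)=u_i^*+\sum_{j\to i}K_{ij}(u_j-u_j^*)+O(\|u-u^*\|^2)$, with linear operators $K_{ij}$.
- **(A2)** $s_k(K_{ij})\le C_0k^{-a_{ij}}$ for all $k\ge1$.
- **(A3)** $I-K$ is invertible, where $K=(K_{ij})$.

For example, a bounded operator on $L^2(\Omega)$ followed by the inverse Dirichlet Laplacian of a bounded domain $\Omega\subset\mathbb R^d$ has order $2/d$, by Weyl's law. Below, $C$ denotes constants that may change from line to line and do not depend on iteration counts.

A sequence of calls is a *word* $\omega=i_1\cdots i_n$, of cost $c(\omega)=\sum_tc_{i_t}$. A *sweep* is a word containing every letter, and an *ordering* is a sweep containing every letter once. The mapping $T_\omega$ performs the replacements $u_i\leftarrow S_i(u)$ for $i=i_1,\dots,i_n$ in turn. To record the accumulated smoothing, let $\Phi_\omega:\mathbb R^p\to\mathbb R^p$ perform, in the same order, the replacements

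$$\xi_i\leftarrow\min_{j\to i}\,(a_{ij}+\xi_j). \tag{2.1}$$

When this process starts from $\xi=0$ we call its coordinates the *levels* $\ell_i$. The least level at the end of the word is $\ell(\omega)=\min_i\Phi_\omega(0)_i$.

By induction, $\Phi_\omega(\xi)_i=\min_j(m_{ij}+\xi_j)$ for a matrix with entries $m_{ij}\in[0,\infty]$ and a finite entry in each row. For a sweep, every $m_{ij}$ is at least the smallest order. We regard $m_{ij}$ as the weight of a step from $j$ to $i$, and define the *gain* $\mu(\omega)$ of the sweep as the least mean weight of a cycle, loops included. Finally, we set

$$\gamma=\sup_{\text{sweeps }\omega}\frac{\mu(\omega)}{c(\omega)},\qquad \gamma_{GS}=\max_{\text{orderings }\omega}\frac{\mu(\omega)}{c(\omega)}. \tag{2.2}$$

The next lemma uses standard arguments of min-plus algebra [1, 9]. A scalar added to a vector is added to each coordinate.

**Lemma 2.1**

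*(a) Along any word the levels never decrease, and $\ell_i\le a_{ij}+\ell_j$ for every edge. Any two levels differ by at most $(p-1)\bar a$. A call to $i$ raises $\ell_i$ by at most the total order of any cycle through $i$.*

*(b) The gain of a sweep $\omega$ is the largest $\mu$ for which $\Phi_\omega(\xi)\ge\xi+\mu$ has a solution $\xi$. Moreover, $n\mu(\omega)-C\le\ell(\omega^n)\le n\mu(\omega)$.*

*(c) Every word satisfies $\ell(\omega)\le\gamma\,c(\omega)$.*

*(d) If the orders are commensurable, that is, integer multiples of one number, then the supremum in (2.2) is attained.*

**Proof.** The inequalities $\ell_i\le a_{ij}+\ell_j$ hold initially. They imply that (2.1) does not decrease $\ell_i$, and so they persist. Adding them along paths gives the rest of (a).

For (b), the weights $m_{ij}-\mu(\omega)$ have no negative cycle. Let $\xi_i$ be the least weight, for these weights, of a possibly empty walk ending at $i$. Then $\xi_i+\mu(\omega)\le m_{ij}+\xi_j$, as required. Adding such inequalities around a minimal cycle shows that no larger $\mu$ is possible. Iteration gives the lower bound for $\ell(\omega^n)$. For the upper bound, note that $\ell(\omega^n)$ is the least $m$-weight of a walk with $n$ steps. Walks around a minimal cycle have weight $n\mu(\omega)$ on average over their starting points.

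Part (c) follows from (b) for sweeps, and other words have $\ell(\omega)=0$.

For (d), part (a) shows that the level vectors take finitely many values modulo constants. Regard these values as states and the calls as transitions, whose profit is the increase of the least level. Let $\gamma'$ be the largest ratio of profit to cost on a simple cycle of states. Every walk splits into simple cycles and a path of bounded length, so $\ell(\omega)\le\gamma'c(\omega)+C$ for all words. By (b), $0<\gamma\le\gamma'$. The word of a best cycle satisfies $\Phi_\omega(\xi)=\xi+\gamma'c(\omega)$ for some $\xi$. It is therefore a sweep, and its gain is at least $\gamma'c(\omega)$. □

## 3 GMRES Acceleration of a Sweep.

We fix a sweep $\omega$, of length $|\omega|$ and gain $\mu$. If $\omega$ is an ordering, then (A3) implies that $I-T_\omega'(u^*)$ is invertible. The same holds for every sweep if $\max_i\sum_j\|K_{ij}\|<1$. In general, however, two changes made to the same component can cancel, and the Jacobian can be singular.

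To cover this case, let $Y(u)\in H^{|\omega|}$ be the list of the changes made by the individual calls during the computation of $T_\omega(u)$. We put

$$T(u)=T_\omega(u)+QY(u),\qquad E=T'(u^*),\qquad A=I-E. \tag{3.1}$$

Here $Q:H^{|\omega|}\to H^p$ is either zero or the *random correction*. The latter has entries $2^{-k-l}\zeta_{kl}$, $k,l\ge1$, in fixed orthonormal bases, with $\zeta_{kl}$ independent and uniform on $[-1,1]$. In both cases $s_m(Q)\le2^{1-m}$, and an evaluation of $T$ costs $c(\omega)$. Appendix A shows that under (A1)-(A3) the random correction makes $A$ invertible with probability one.

### 3.1 The linear case

We use the following inequality of Moret [15, (2.7)], which is also quoted in [3]. The real case follows from the complex one by complexification.

**Theorem 3.1** *Let $B$ be a compact operator on a Hilbert space, with $I-B$ invertible. Then the GMRES residuals for $I-B$ satisfy*

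$$\|r_k\|\le\|r_0\|\prod_{n=1}^ks_n(B)\,s_n\big((I-B)^{-1}\big).$$

A direct application does not suffice, since the singular values of $E$ may decay more slowly than $n^{-\mu}$. We apply the theorem in a norm that depends on $k$. The perturbation $X$ below will account for the finite differences.

**Lemma 3.1** *Assume (A1) and (A2), and let $A$ be invertible. There are $C,\beta,\eta>0$ with the following property. If $k\ge1$ and $X$ has finite rank with $\|X\|\le\eta k^{-\beta}$, then $\|(A+X)^{-1}\|\le2\|A^{-1}\|$, and the GMRES residuals for $A+X$ satisfy*

$$\|r_k\|\le C^kk^{-\mu k}\|r_0\|.$$

**Proof.** Choose $\xi$ with $\Phi_\omega(\xi)\ge\xi+\mu$ and $0\le\xi_i\le b$. Put $\|x\|_m^2=\sum_im^{2\xi_i}\|x_i\|^2$. Then $\|\cdot\|_1$ is the original norm, and

$$\|x\|_m\le\|x\|_k\le(k/m)^b\|x\|_m,\qquad 1\le m\le k. \tag{3.2}$$

Let $s_n^{(m)}$ denote $s_n$ computed in the norm $\|\cdot\|_m$.

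Subtract operators of rank less than $m$ from each $K_{ij}$ and from $Q$, leaving remainders of norm at most $C_0m^{-a_{ij}}$ and $2^{1-m}$. Let $E_m$ be the linear sweep formed with the remainders of the $K_{ij}$, plus the remainder of $Q$ times $Y'(u^*)$. Each call is altered by rank at most $p(m-1)$. Hence $E-E_m$ has rank at most $\nu(m-1)$, where $\nu=p|\omega|+1$.

If $\|x\|_m\le1$, then $\|x_i\|\le m^{-\xi_i}$. By induction over the calls, component $i$ after the modified sweep has norm at most $Cm^{-\Phi_\omega(\xi)_i}\le Cm^{-\xi_i-\mu}$. The term coming from $Q$ has $m$-norm at most $Cm^b2^{-m}$. Therefore

$$\|E_m\|_m\le Cm^{-\mu}.$$

Given $n\le k$, take $m=\lceil n/\nu\rceil$, so that $E-E_m$ has rank less than $n$. Then $s_n^{(m)}(E)\le Cm^{-\mu}$. We also have $s_n^{(m)}(A^{-1})\le C$. Indeed, for large $m$ we have $\|E_m\|_m\le1/2$, and $A^{-1}-(I-E_m)^{-1}$ has rank less than $n$. The finitely many other values of $m$ are covered by (3.2). With $\beta=b+\mu$, another use of (3.2) gives

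$$s_n^{(k)}(E)\le C(k/n)^{\beta}k^{-\mu},\qquad s_n^{(k)}(A^{-1})\le C(k/n)^b. \tag{3.3}$$

Take $\eta=1/(2\|A^{-1}\|)$. The bound for $(A+X)^{-1}$ follows from the Neumann series. Moreover, $\|X\|_k\le\eta k^{-\mu}$ and $\|(A+X)^{-1}-A^{-1}\|_k\le\|A^{-1}\|$. Thus (3.3) also holds for $E-X$ and $(A+X)^{-1}$, with a larger $C$.

Since $\prod_{n\le k}(k/n)\le e^k$, Theorem 3.1 provides a polynomial $\psi$ of degree at most $k$ with $\psi(0)=1$ and

$$\|\psi(A+X)r_0\|_k\le C^kk^{-\mu k}\|r_0\|_k.$$

Returning to the original norm costs a factor $k^b$, and GMRES in that norm does at least as well as $\psi$. □

### 3.2 The nonlinear case

We apply NLGMR to $F(u)=u-T(u)$, with Krylov dimension $k_j=\lceil(3/2)^j\rceil$ in Newton step $j$ and difference increment $\|F(u)\|$. The algorithm is listed in Appendix B. Its approximation is updated after every inner step. As in Brown [5], we interpret the finite differences as exact products with a perturbed Jacobian.

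**Theorem 3.2** *Assume (A1) and (A2), and let the operator $A$ in (3.1) be invertible. If $u^{(0)}$ is sufficiently close to $u^*$, then the approximation $\hat u$ held by NLGMR after work $N$ satisfies*

$$\|\hat u-u^*\|\le C^NN^{-N\mu(\omega)/c(\omega)}\,\|u^{(0)}-u^*\|.$$

**Proof.** By (A1), $F(u)=A(u-u^*)+O(\|u-u^*\|^2)$. Consider a Newton step of dimension $k$ from a point $u\ne u^*$ whose error $\varepsilon=\|u-u^*\|$ satisfies

$$\varepsilon\le\eta_1k^{-\beta-1-\mu k}, \tag{3.4}$$

where $\eta_1$ is a small constant. Then $h=\|F(u)\|$ is comparable to $\varepsilon$. The difference quotients along the orthonormal Arnoldi vectors $v_n$ satisfy

$$\frac{F(u+hv_n)-F(u)}{h}=Av_n+O(\varepsilon).$$

For $l\le k$, let $X$ map $v_1,\dots,v_l$ to these error terms and vanish on the orthogonal complement of their span. Then $\|X\|\le C\sqrt l\,\varepsilon$, and the first $l$ inner steps are exact GMRES for $(A+X)\delta=-F(u)$. By (3.4), Lemma 3.1 applies. The computed correction has $\|\delta\|\le C\varepsilon$, and

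$$A(u+\delta-u^*)=[F(u)+(A+X)\delta]-X\delta+O(\varepsilon^2).$$

Using (3.4) once more, we obtain a constant $C_1$ such that

$$\|u+\delta-u^*\|\le C\big(C^ll^{-\mu l}+\sqrt l\,\varepsilon\big)\varepsilon\le C_1^ll^{-\mu l}\varepsilon. \tag{3.5}$$

If the Arnoldi process terminates early, the linear residual is zero, and (3.5) remains true for the later values of $l\le k$.

Let $\varepsilon_j$ be the error at the start of Newton step $j$. As long as (3.4) has held, $\varepsilon_j\le\Theta_j\varepsilon_0$ with $\Theta_j=\prod_{i<j}C_1^{k_i}k_i^{-\mu k_i}$. Our choice of dimensions gives

$$\sum_{i<j}k_i=(2+o(1))k_j,\qquad \sum_{i<j}k_i\log(k_j/k_i)=O(k_j). \tag{3.6}$$

Hence $\log\Theta_j=-(2+o(1))\mu k_j\log k_j$, and $\Theta_jk_j^{\beta+1+\mu k_j}$ is bounded. For small $\varepsilon_0$, condition (3.4) therefore holds at every step, by induction.

After $l$ inner steps of Newton step $j$, put $n=l+\sum_{i<j}k_i$. By (3.5), (3.6) and $l\log(n/l)\le n$, the error is at most $C^nn^{-\mu n}\varepsilon_0$. The work done is $N=c(\omega)(n+O(1+\log n))$. Thus $n\log n=(N/c(\omega))\log N+O(N)$, and the theorem follows. □

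Under (A1)-(A3), then, every exponent below $\gamma$ is attained. For commensurable orders, Lemma 2.1(d) shows that $\gamma$ itself is attained.

## 4 A Lower Bound for All Algorithms.

An *algorithm* chooses at step $t$ an index $i_t$ and an argument in $H^p$, and receives the value of $S_{i_t}$ there. After $n$ calls it names an approximation $\hat u_n$. These choices are arbitrary measurable functions of the previous answers and of an independent random seed. We write $\omega_n=i_1\cdots i_n$.

### 4.1 The hard system

Decompose $H$ into orthogonal blocks $H_D$ of dimension $D=1,2,4,\dots$, and identify $H_D$ with $\mathbb R^D$. For each block and each edge $j\to i$, take a $D\times D$ matrix $G_{ij}$ with independent $N(0,1/D)$ entries. These matrices are independent, except that $G_{ji}=G_{ij}^T$ when both edges are present. Put

$$K_{ij}|_{H_D}=\epsilon_{ij}G_{ij},\qquad \epsilon_{ij}=\kappa D^{-a_{ij}},\qquad \kappa=\frac1{12p}.$$

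If some matrix of a block has norm greater than 3, set all $K_{ij}$ equal to zero on that block instead. Fix vectors $f_D\in H_D$ of norm $e^{-D}$, let $f=\sum_Df_D$, and define

$$S_i(u)=f+\sum_{j\to i}K_{ij}u_j. \tag{4.1}$$

We have $\sum_j\|K_{ij}\|\le1/4$. The blocks before $H_D$ have total dimension $D-1$, so $s_k(K_{ij})\le3\kappa(k/2)^{-a_{ij}}$. Every realization therefore satisfies (A1)-(A3). If the graph and the orders are symmetric, $I-K$ is self-adjoint and positive definite.

When all orders equal $2/d$, the system can be taken to be elliptic. Let $H=H_0^1(\Omega)$ with the energy inner product, and let $H_D$ be spanned by the Dirichlet eigenfunctions with eigenvalues $\lambda_k$, $D\le k<2D$. Then (4.1) solves

$$-\Delta u_i-\sum_{j\to i}B_{ij}u_j=-\Delta f,\qquad (B_{ij}v,z)_{L^2}=(K_{ij}v,z)_{H_0^1}. \tag{4.2}$$

The $B_{ij}$ are bounded on $L^2(\Omega)$, because their norms on $H_D$ are at most $3\kappa D^{-2/d}\lambda_{2D}\le C$.

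### 4.2 The error after $n$ calls

We need three standard facts about Gaussian variables.

- Each $G_{ij}$ has norm greater than 3 with probability at most $e^{-D/2}$ [7, Theorem II.13].
- A $\chi^2$ variable with $\nu$ degrees of freedom is smaller than $\nu/2$ with probability at most $e^{-\nu/16}$ [13, Lemma 1].
- Suppose that linear functionals of a standard Gaussian vector are disclosed successively, each chosen from the values of the earlier ones. Then the component orthogonal to these functionals is conditionally standard Gaussian. This follows by induction from the independence of orthogonal components.

**Theorem 4.1** *There is a constant $C$, depending only on the graph and the orders, such that every algorithm applied to the random system (4.1) satisfies, with probability one,*

$$\|\hat u_n-u^*\|\ge C^{-n}n^{-\ell(\omega_n)}\quad\text{for all sufficiently large }n.$$

**Proof.** Fix $n$. After the $n$ calls of the algorithm we append $p$ more, one to each solver, with argument $\hat u_n$. Put $M=p(n+p)$ and select the block with $4M\le D<8M$. We condition on the seed and on all other blocks. For the moment we use the matrices of the selected block regardless of their norms.

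The calls can be simulated in $H_D$ by products with unit vectors. When $S_i$ is called, do the following for each edge $j\to i$. Project the argument $u_j$ on $H_D$ and orthogonalize it against the vectors used earlier for this edge. If the result is nonzero, normalize it to a vector $q$ and disclose $y=G_{ij}q$. The answer to the call is determined by the products disclosed so far.

Number all these pairs chronologically as $(q_k,y_k)$, $k=1,2,\dots$. There are at most $M$ of them. Let $I_{ij}$ be the set of indices belonging to the edge $j\to i$, let $I_i=\bigcup_{j\to i}I_{ij}$, and let

$$W_k=\operatorname{span}\{f_D,\ q_1,\dots,q_k,\ y_1,\dots,y_{k-1}\}.$$

This space is determined before $y_k$ is disclosed, and $\dim W_k\le2M\le D/2$.

Let $k\in I_{ij}$ and $z\perp W_k$. The functional $z^TG_{ij}q_k$ of the Gaussian entries is orthogonal to all functionals disclosed earlier. For earlier products with $G_{ij}$ this holds because $q_k$ is orthogonal to their vectors $q$. For earlier products with $G_{ij}^T$ it holds because $z$ is orthogonal to theirs. Hence $D\operatorname{dist}(y_k,W_k)^2$ is conditionally $\chi^2$ with at least $D/2$ degrees of freedom. Outside an event of probability at most $p^2e^{-D/2}+Me^{-D/32}$, we therefore have

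$$\|G_{ij}\|\le3\ \text{ for all edges},\qquad \operatorname{dist}(y_k,W_k)\ge\tfrac12\ \text{ for all }k. \tag{4.3}$$

When (4.3) holds, the run just described is the run on (4.1). The exceptional probabilities are summable in $n$. By the Borel-Cantelli lemma, it suffices to derive the error bound from (4.3).

Let $x_i$ and $x_i^*$ be the projections on $H_D$ of the components of $\hat u_n$ and $u^*$. Put $\delta=\max_i\|x_i-x_i^*\|$. Because of the appended calls, there are coefficients $\alpha_k$ such that

$$\epsilon_{ij}x_j=\sum_{k\in I_{ij}}\alpha_kq_k\quad\text{for every edge }j\to i. \tag{4.4}$$

Multiplying by $G_{ij}$, summing over $j$, and using the equation for $x^*$, we find

$$x_i=f_D+\sum_{k\in I_i}\alpha_ky_k+r_i,\qquad\|r_i\|\le2\delta. \tag{4.5}$$

For $0\le t\le n+p$ define

$$Z_i(t)=\max\{25^k|\alpha_k| : k\in I_i,\ \text{product }k\text{ belongs to a call later than call }t\},$$

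with $\max\emptyset=0$. This measures what solver $i$ has still to contribute to the final answer. It can change only when $i$ is called, and $Z_i(n+p)=0$. We claim that, for every edge $j\to i$ and every $t$,

$$Z_j(t)\ge6\cdot25^M\delta\quad\Longrightarrow\quad Z_i(t)\ge\epsilon_{ij}Z_j(t). \tag{4.6}$$

We may assume $Z_j(t)>0$. Let $k\in I_j$ attain this maximum. The coefficients with $k'\in I_j$ and $k'>k$ satisfy $|\alpha_{k'}|\le25^{k-k'}|\alpha_k|$, so their moduli sum to at most $|\alpha_k|/24$. The vector $f_D$ and all $y_{k'}$ with $k'<k$ lie in $W_k$. Thus (4.3) and (4.5) give

$$\operatorname{dist}(x_j,W_k)\ge\Big(\frac12-\frac3{24}\Big)|\alpha_k|-2\delta=\frac38|\alpha_k|-2\delta.$$

On the other hand, (4.4) gives

$$\epsilon_{ij}\operatorname{dist}(x_j,W_k)\le\sum_{k'\in I_{ij},\ k'>k}|\alpha_{k'}|\le\frac{25^{-k}}{24}Z_i(t).$$

Together these yield $Z_i(t)\ge\epsilon_{ij}\big(9Z_j(t)-48\cdot25^M\delta\big)$, which proves (4.6).

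Let $\ell_i(t)$ be the levels after $t$ calls. By Lemma 2.1(a), they are all at most $L=\ell(\omega_n)+2p\bar a$ for $t\le n+p$. Put $\sigma=\kappa D^{-\bar a}e^{-D}$, and suppose that

$$6\cdot25^M\delta\le\sigma\kappa^{n+p}D^{-L}. \tag{4.7}$$

We show by induction on $t$ that

$$Z_i(t)\ge\sigma\kappa^tD^{-\ell_i(t)}\quad\text{for all }i. \tag{4.8}$$

Since $\sum_j\|K_{ij}\|\le1/4$, we have $\max_j\|x_j^*\|\le\frac43e^{-D}$, and hence $\|x_j^*\|\ge\frac23e^{-D}$ for every $j$. By (4.7), $\delta\le e^{-D}/6$, so $\|x_j\|\ge e^{-D}/2$. Equation (4.4) gives $\epsilon_{ij}\|x_j\|\le Z_i(0)/24$, and (4.8) follows for $t=0$.

At step $t$ only the called index $i$ needs attention. Choose $j\to i$ with $\ell_i(t)=a_{ij}+\ell_j(t-1)$. Since $j\ne i$, we have

$$Z_j(t)=Z_j(t-1)\ge\sigma\kappa^{t-1}D^{-\ell_j(t-1)}.$$

By (4.7) the hypothesis of (4.6) holds, and its conclusion is (4.8) at step $t$.

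For $t=n+p$, inequality (4.8) contradicts $Z_i(n+p)=0$. So (4.7) is false, and

$$\|\hat u_n-u^*\|\ge\delta>\tfrac16\,25^{-M}\kappa^{n+p+1}e^{-D}D^{-\ell(\omega_n)-(2p+1)\bar a}.$$

Since $M,D\le Cn$ and $\ell(\omega_n)\le\bar an$, this is the required bound. □

**Corollary 4.1** *For every algorithm applied to (4.1), with probability one, the error after work $N=c(\omega_n)$ is at least $C^{-N}N^{-\gamma N}$ for all large $n$. If the algorithm calls the solvers in the periodic order $\omega\omega\cdots$ of a fixed sweep, then $\gamma$ may be replaced by $\mu(\omega)/c(\omega)$.*

**Proof.** Use $n\le N$ and Lemma 2.1(c). In the periodic case, $\omega_n$ is a prefix of $\omega^m$ with $m\le N/c(\omega)+1$. Lemma 2.1(a) and (b) then give $\ell(\omega_n)\le m\mu(\omega)$. □

Scaling $f$ brings $u^*$ as close to the starting vector $0$ as we like, so the corollary also applies to local methods. Together with Theorem 3.2, it shows that $\gamma$ is the optimal exponent on the class (A1)-(A3). Likewise, $\gamma_{GS}$ is the optimal exponent among all accelerations of fixed orderings.

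It is essential that the block has dimension $O(n)$. A dimension of order $n^2$, as used in [18], would double the exponent in the lower bound. The direct sum of blocks serves to obtain one system for all $n$; see [11] for related conversions of finite lower bounds into asymptotic ones.

We also remark that the $B_{ij}$ in (4.2) cannot be replaced by multiplication operators in a bound for unrestricted algorithms. An algorithm that knows the Laplacian would recover their coefficients from finitely many calls.

## 5 Optimal Sweeps and Optimal Orderings.

### 5.1 Undirected graphs

Suppose that every edge is accompanied by its reverse and that all orders equal $a$. For a set $R\subset V$ put $c(R)=\sum_{i\in R}c_i$. Let $\tau$ be the least value of $c(R)$ for which $V\setminus R$ is the union of two disjoint independent sets $V_1$ and $V_2$.

**Theorem 5.1** *For a connected undirected graph with all orders equal to $a$,*

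$$\gamma=\frac{2a}{c(V)+\tau}.$$

*The supremum in (2.2) is attained by the sweep $V_1RV_2R$, where $R$ is a minimizing set and each set is traversed in any order.*

**Proof.** By scaling we may take $a=1$. Start (2.1) from $\xi=-1$ on $V_1$ and $\xi=0$ elsewhere. The calls to $V_1$ raise its coordinates to 1. The first pass through $R$ makes its coordinates at least 1. All neighbors of $V_2$ now have values at least 1, so the calls to $V_2$ produce values at least 2. The second pass through $R$ does the same. The result is at least $\xi+2$. By Lemma 2.1(b) the sweep has gain at least 2, and its cost is $c(V)+\tau$.

Conversely, let $\omega$ be any word. The levels are integers, and by Lemma 2.1(a) those of adjacent vertices always differ by at most 1. For $1\le t\le\ell(\omega)$, let $J_t$ be the set of vertices whose level never equals $t$.

A vertex $i\in J_t$ passes from below $t$ to above $t$ in a single call. During that call each neighbor is within 1 of both the old and the new level of $i$. Hence every neighbor is at level $t$, and $i$ moves from $t-1$ to $t+1$. It follows that $J_t$ is independent and disjoint from $J_{t+1}$. By the definition of $\tau$,

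$$c(J_t)+c(J_{t+1})\le c(V)-\tau,\qquad 1\le t<\ell(\omega).$$

For each vertex outside $J_t$ there is a call that first brings it to level $t$. These calls are distinct for distinct vertices and levels. Therefore

$$c(\omega)\ge\sum_{t=1}^{\ell(\omega)}\big(c(V)-c(J_t)\big)\ge\lfloor\ell(\omega)/2\rfloor\,\big(c(V)+\tau\big).$$

Applying this to the powers of a sweep and using Lemma 2.1(b) completes the proof. □

Since computing $\tau$ is NP-hard [14], so is computing the optimal exponent.

We turn to orderings. The circular chromatic number $\chi_c$ is the least $r\ge2$ for which there is a map $\varphi:V\to[0,r)$ with $1\le|\varphi_i-\varphi_j|\le r-1$ on every edge. The minimum exists and lies between the clique number and the chromatic number [21].

**Theorem 5.2** *For a connected undirected graph with all orders equal to $a$,*

$$\gamma_{GS}=\frac a{c(V)}\,\frac{\chi_c}{\chi_c-1}.$$

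**Proof.** Again let $a=1$. Take $\varphi$ as above with $r=\chi_c$, and order the vertices by increasing $\varphi$. Put $\xi=\varphi/(r-1)$ and $\mu=r/(r-1)$. We show inductively that the call to $i$ produces a value at least $\xi_i+\mu$. An earlier neighbor $j$ has value at least $\xi_j+\mu\ge\xi_i+\mu-1$. A later neighbor has value $\xi_j\ge\xi_i+1/(r-1)=\xi_i+\mu-1$. The assertion follows from (2.1), so the gain is at least $\mu$.

Conversely, let an ordering $\omega$ have gain $\mu>1$, and choose $\xi$ with $\xi'=\Phi_\omega(\xi)\ge\xi+\mu$. If $j$ precedes its neighbor $i$, then

$$\xi'_i\le1+\xi'_j,\qquad \xi'_j\le1+\xi_i\le1+\xi'_i-\mu.$$

Thus $\mu-1\le\xi_i'-\xi_j'\le1$. Put $r=\mu/(\mu-1)$. Reducing $\xi'/(\mu-1)$ modulo $r$ gives an admissible map $\varphi$. Hence $\chi_c\le r$, that is, $\mu\le\chi_c/(\chi_c-1)$. □

**Corollary 5.1** *For connected undirected graphs with equal orders,*

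$$\frac{\gamma}{\gamma_{GS}}=2\Big(1-\frac1{\chi_c}\Big)\frac{c(V)}{c(V)+\tau}<2.$$

*The constant 2 is best possible, even for unit costs.*

**Proof.** The formula follows from the two theorems. A complete graph on $m$ vertices with $p-m$ pendant vertices attached has $\chi_c=m$ and $\tau=m-2$. Take $p=m^2$ and let $m\to\infty$. □

Table 1 gives some examples. The last row is the graph of a potential coupled to several species which react with each other along a chain. There the optimal sweep solves the potential equation twice.

| Coupling graph | $\gamma_{GS}/a$ | $\gamma/a$ |
|---|---|---|
| bipartite | $2/p$ | $2/p$ |
| odd cycle | $2/(p+1)$ | $2/(p+1)$ |
| complete | $1/(p-1)$ | $1/(p-1)$ |
| a path and one vertex joined to all of it, $p\ge4$ | $3/(2p)$ | $2/(p+1)$ |

Table 1: Exponents for equal orders and unit costs.

### 5.2 Directed graphs and unequal orders

For directed graphs the loss from using an ordering is not bounded by a constant.

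**Theorem 5.3** *For equal orders and unit costs, $\gamma/\gamma_{GS}\le p$. For every even $p\ge4$ there is a strongly connected graph with $\gamma/\gamma_{GS}>p/4$.*

**Proof.** Let $a=1$. A call raises the largest level by at most 1, so $\gamma\le1$. Every ordering has gain at least 1, so $\gamma_{GS}\ge1/p$.

Now take the cycle $1\to2\to\cdots\to p\to1$ and add the edge $2\to1$. Vertex 1 lies on a cycle of length 2. By Lemma 2.1(a) and (b), every ordering has gain at most 2. Starting from $\xi_i=i-1$, the word $(12)^{p/2}$ brings the first two coordinates to $p$ and $p+1$. The calls $3,4,\dots,p$ then produce $\xi+p$. This sweep has gain at least $p$ and cost $2p-2$. Hence $\gamma>1/2$, while $\gamma_{GS}\le2/p$. □

In the semiconductor model of [12], two continuity equations, numbered 1 and 2, are each coupled in both directions to a potential equation, numbered 3. Gummel's method is the ordering $123$. Suppose that the two cycles have the same total order $g=a_{13}+a_{31}=a_{23}+a_{32}$. Then this ordering has gain $g$. By Lemma 2.1, a sweep whose rarest letter occurs $m$ times has gain at most $mg$, and its cost is at least $mc(V)$. Thus, on the class (A1)-(A3) with this graph and these orders, Gummel's ordering with NLGMR has the optimal exponent for any costs.

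## 6 A Model Problem.

We now show that the differences between sweeps also occur with local couplings. Let $\Omega\subset\mathbb R^d$ be a bounded domain with Dirichlet eigenvalues $\lambda_k$ and orthonormal eigenfunctions $\phi_k$. On $H=L^2(\Omega)$ consider

$$-\Delta u_i=\kappa\sum_{j\to i}u_j,\qquad u_i|_{\partial\Omega}=0,\qquad 0<\kappa\le\lambda_1/p. \tag{6.1}$$

All orders equal $a=2/d$, the solution is $u^*=0$, and each $T_\omega$ is linear. Theorem 3.2 applies with $Q=0$.

**Theorem 6.1** *Let $\omega$ be a sweep for (6.1), with gain $\mu$.*

*(a) For small $\epsilon$, the number of eigenvalues of $T_\omega$ of modulus greater than $\epsilon$, counted with multiplicity, lies between two positive multiples of $\epsilon^{-1/\mu}$.*

*(b) If $\Omega=(0,\pi)$, there is a smooth starting vector $u^{(0)}$ such that $\|\psi(T_\omega)u^{(0)}\|\ge C^{-n}n^{-\mu n}$ for all $n\ge1$ and all polynomials $\psi$ of degree at most $n$ with $\psi(1)=1$.*

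**Proof.** On the vectors $v\phi_k$, $v\in\mathbb R^p$, the sweep acts as a $p\times p$ matrix $P(t_k)$, where $t_k=\kappa/\lambda_k$. The entry $P(t)_{ij}$ is a polynomial with nonnegative integer coefficients and lowest power $t^{m_{ij}/a}$. It vanishes if $m_{ij}=\infty$.

Let $\rho(t)$ be the Perron root of $P(t)$. For $0<t\le1/p$ all row sums are less than 1, so $\rho(t)<1$. Moreover,

$$t^{\mu/a}\le\rho(t)\le Ct^{\mu/a}.$$

The lower bound comes from the product of the entries along a minimal cycle. For the upper bound, apply $P(t)$ to the positive vector $(t^{\xi_j/a})_j$, with $\xi$ from Lemma 2.1(b). By Weyl's law, $z_k=\rho(t_k)$ is comparable to $k^{-\mu}$. Each block has $p$ eigenvalues, and (a) follows.

For (b) we have $\lambda_k=k^2$. The entries of $P(t)$ have no constant term, so $\rho(t)/t$ is nondecreasing. Hence $z_{k+1}\le z_kk^2/(k+1)^2$, and

$$z_k-z_{k+1}\ge\frac{z_{n+1}}{n+1},\qquad k\le n.$$

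Lagrange interpolation at the points $z_1,\dots,z_{n+1}\in(0,1)$ now gives

$$1=\psi(1)\le\Big(\frac{n+1}{z_{n+1}}\Big)^n\frac{2^n}{n!}\max_{k\le n+1}|\psi(z_k)|\le\Big(\frac{2e}{z_{n+1}}\Big)^n\max_{k\le n+1}|\psi(z_k)|.$$

Take $u^{(0)}=\sum_ke^{-k}v_k\phi_k$, where $v_k$ is a unit Perron vector of $P(t_k)$. By orthogonality, $\|\psi(T_\omega)u^{(0)}\|\ge e^{-n-1}(z_{n+1}/2e)^n$, which proves (b). □

Part (a) identifies the clustering exponent of [12] for this system as $r=1/\mu(\omega)$. For the best ordering of an undirected graph it equals $(d/2)(1-1/\chi_c)$. Part (b) covers NLGMR, Chebyshev acceleration and the stationary second order method, since their errors have the form $\psi(T_\omega)u^{(0)}$. The improvements in Corollary 5.1 and Theorem 5.3 over all polynomial accelerations of fixed orderings therefore occur already for (6.1) on an interval.

## 7 Conclusion

For strongly connected systems that satisfy (A1)-(A3), the best exponent of local superlinear convergence is the supremum of gain per unit cost over all sweeps. NLGMR obtains the full gain of any sweep, with the random correction where it is needed. Neither another acceleration method nor an adaptive or random order of calls can do better in the worst case. The exponent of the approach of Kerkhoven and Saad can therefore be improved only through the choice of the sweep. With equal orders and unit costs, the largest possible improvement over the best ordering is a factor approaching 2 for undirected graphs, and of order $p$ for directed graphs. We do not have a closed formula for $\gamma$ on general directed graphs or with unequal orders.

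## A Singular Sweeps

**Lemma A.1** *Assume (A1)-(A3). With the random correction $Q$, the operator $A$ in (3.1) is invertible with probability one.*

**Proof.** Write $B=Y'(u^*)$ and $A_0=I-T_\omega'(u^*)$, so that $A=A_0-QB$. If $Bx=0$, no call of the linearized sweep changes $x$. Every solver is called, so $x=Kx$, and $x=0$ by (A3). Thus $B$ is injective.

Since $T'_\omega(u^*)$ is compact, $\ker A_0$ and $(\operatorname{ran}A_0)^\perp$ have the same finite dimension. Let $Q_0$ map $B(\ker A_0)$ isomorphically onto $(\operatorname{ran}A_0)^\perp$, and let it vanish on the orthogonal complement of $B(\ker A_0)$. If $A_0x=Q_0Bx$, then both sides vanish, and so $x=0$. By the Fredholm alternative, $A_0-Q_0B$ is invertible. Invertibility is an open condition, so we may replace $Q_0$ by an operator with finitely many nonzero entries.

Choose $m$ so large that these entries lie in the leading $m\times m$ corner, and condition on the entries of $Q$ outside that corner. They form an operator $Q_1$ of norm at most $2^{1-m}$. If $m$ is large enough, $A_0-(Q_0+Q_1)B$ is invertible for every such $Q_1$.

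Varying the corner changes this operator by a term with range in a fixed space of dimension $m$. Invertibility is therefore equivalent to the nonvanishing of an $m\times m$ determinant, which is a polynomial in the entries of the corner. This polynomial is nonzero at $Q_0$, so its zero set has measure zero. □

## B Algorithm NLGMR

The method analyzed in §3 is that of [12], without backtracking and with prescribed dimensions and increments.

**Algorithm**

(1) *Start:* Choose a sweep $\omega$, the operator $Q$, and $u^{(0)}$. Define $F(u)=u-T(u)$ by (3.1). Set $j=0$ and $\hat u=u^{(0)}$.

(2) *Residual:* Set $u=u^{(j)}$ and $h=\|F(u)\|$. If $h=0$, stop. Otherwise set $v_1=-F(u)/h$.

(3) *Inner steps:* For $l=1,\dots,\lceil(3/2)^j\rceil$ do:

- Compute $z_l=(F(u+hv_l)-F(u))/h$.
- Find $y\in\mathbb R^l$ that minimizes $\|F(u)+\sum_{n\le l}y_nz_n\|$, and set $\hat u=u+\sum_{n\le l}y_nv_n$.
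- Orthonormalize $z_l$ against $v_1,\dots,v_l$ to obtain $v_{l+1}$. If $z_l$ lies in their span, keep $\hat u$ for the remaining inner steps, whose cost is still charged.

(4) *Restart:* Set $u^{(j+1)}=\hat u$, increase $j$ by one, and return to (2).
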